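# SUPERLINEAR LOWER BOUNDS FOR COMPUTING RESTRICTED ISOMETRIES AND INCOHERENT TIGHT FRAMES WITH BOUNDED COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the arithmetic cost of the restricted isometry property adapted to a tight frame ($D$-RIP). Let $D$ be any $n\times d$ tight frame. Let $A$ be an $m\times n$ matrix, $m\le n/2$, whose $D$-RIP constant of order $k$ is bounded away from 1, as happens under the sharp recovery condition $\delta_{tk}<\sqrt{(t-1)/t}$ with $t$ fixed. We prove that a linear circuit for $AD$ with bounded coefficients, of any depth, has $\Omega(n\log\log k)$ gates, provided that either $\|A\|$ or the round-off noise gain of the circuit is bounded. The first proviso is automatic when $k$ is proportional to $d$. In particular, the unitary discrete Fourier transform needs $\Omega(n\log\log n)$ gates with bounded coefficients, a case in which Morgenstern's determinant bound gives nothing. For in-place networks of plane rotations of depth $O(\log k)$ that retain at most $n/2$ registers, we obtain the optimal bound $\Omega(n\log k)$. We also show that $\Omega(n\log\log n)$ additions and subtractions are needed to compute any integer matrix with at most $n/2$ rows whose kernel is a Euclidean section of $l_1^n$ of bounded distortion.

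2020 *Mathematics subject classification*: primary 94A12; secondary 42C15, 65T50, 68Q17.

*Keywords and phrases*: compressed sensing, $D$-restricted isometry property, tight frames, linear circuits, Fourier transform, lower bounds.

## 1. Introduction

Compressed sensing reconstructs a signal $f\in\mathbb R^n$ from data $y=Af+z$, where $A$ is an $m\times n$ matrix with $m<n$ and $\|z\|_2\le\epsilon$. Many signals are compressible only in a redundant system whose elements are strongly correlated. An $n\times d$ matrix $D$ without zero columns is called a *tight frame* if $DD^*=I$. For such a frame, Candès *et al.* [9] studied the $l_1$-analysis program

$$\hat f=\operatorname*{argmin}_{g}\|D^*g\|_1\quad\text{subject to }\|Ag-y\|_2\le\epsilon \tag{1.1}$$

by means of the following property.

**Definition 1.1** ($D$-RIP). The $D$-RIP constant $\delta_k$ of $A$ is the least $\delta\ge 0$ such that

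$$(1-\delta)\|Dv\|_2^2\le\|ADv\|_2^2\le(1+\delta)\|Dv\|_2^2$$

for every $v$ with at most $\lceil k\rceil$ nonzero entries.

For $D=I$ this is the usual restricted isometry property (RIP). In that case Cai and Zhang [8] proved that $\delta_{tk}<\sqrt{(t-1)/t}$ guarantees recovery and is sharp for $t\ge4/3$. The theorem of Wu and Li [18] states that the same condition, for $t>1$ and an arbitrary tight frame, gives

$$\|\hat f-f\|_2\le C_1\epsilon+C_2\frac{\|D^*f-(D^*f)_{[k]}\|_1}{\sqrt k}, \tag{1.2}$$

where $(D^*f)_{[k]}$ keeps the $k$ largest entries of $D^*f$.

We ask how cheaply this condition can be met. It allows any constant below 1 once $t$ is large, and it places no restriction on the coherence of $D$. Does this freedom allow the map $AD$, from coefficients to measurements, to be applied in $O(n)$ operations? The product is the right object here, because $A$ alone can be a mere subsampling when $D$ is a Fourier basis.

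There are reasons to expect a positive answer. Good error-correcting codes can be encoded in linear time [16]. Expander matrices with $O(n)$ nonzero entries permit exact recovery of vectors with a linear number of nonzero entries [7]. However, the standard fast restricted isometries and Johnson–Lindenstrauss transforms [4, 5, 15] use at least order $n\log k$ operations. Nelson and Nguyễn [14] proved that RIP matrices with few rows cannot be sparse, but a dense matrix may still have a fast algorithm. To discuss algorithms we use Morgenstern's model [13].

**Definition 1.2** (Circuit). A *circuit* of size $s$ on the inputs $w_1=x_1,\dots,w_d=x_d$ is a sequence of gates

$$w_j=\xi_jw_{j'}+\eta_jw_{j''},\qquad j',j''<j,\quad|\xi_j|,|\eta_j|\le1\qquad(d<j\le d+s).$$

The indices $j$ are its *nodes*. It computes an $m\times d$ matrix $B$ if the entries of $Bx$ appear at $m$ distinct designated nodes, the *outputs*. Let $g_j$ be the change in the output vector caused by adding 1 to the value at node $j$. The *noise gain* of the circuit is

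$$K=\Big(\frac1{d+s}\sum_j\|g_j\|_2^2\Big)^{1/2}.$$

Depth, fan-out and memory are unrestricted. Replacing the bound 1 on the coefficients by another constant changes the size by at most a constant factor.

Morgenstern proved that $s$ is at least the binary logarithm of the modulus of any minor of $B$. This gives $\Omega(n\log n)$ for the Fourier matrix with entries of modulus 1. It gives no superlinear bound for an RIP matrix, whose minors are at most $2^{m/2}$ by Hadamard's inequality, and it gives nothing for the unitary Fourier matrix. Ailon drew attention to the latter gap and proved an $\Omega(n\log n)$ bound for algorithms made of unitary $2\times2$ gates [1]. He then allowed rescalings, obtaining bounds in terms of the conditioning of the intermediate maps [2, 3]. Those results concern square transforms. We shall also use a version of his first model that reduces dimension.

**Definition 1.3** (Rotation network). A *rotation network* starts with $x$ in $d$ registers and with zero in any number of auxiliary registers. It applies $\Delta$ layers, each consisting of unitary $2\times2$ gates on disjoint pairs of registers. It then retains $q$ registers and multiplies their contents by an $m\times q$ matrix $X$. Its *depth* is $\Delta$ and its *size* is the number of gates. The multiplication by $X$ is free.

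Our results use only the lower half of the $D$-RIP: for an integer $k\geq 2$ and some $0<\beta\le1$,

$$\|ADv\|_2^2\ge\beta\|Dv\|_2^2\quad\text{for all }k\text{-sparse }v. \tag{1.3}$$

For fixed $\beta$ and $m\le n/2$, we prove the following.

- For every tight frame $D$, a circuit for $AD$ has size $\Omega(n\log\log k)$ if $\|A\|$ is bounded. The same bound holds, however small $m$ is, if the noise gain is bounded (Theorem 3.1).
- Every circuit for the unitary Fourier or Walsh–Hadamard matrix has size $\Omega(n\log\log n)$. An equal-norm tight frame with $d\ge2n$ and a circuit of size $O(n)$ has coherence bounded away from zero (Corollary 3.3). In this sense, redundant frames with linear-time transforms must be coherent.
- A rotation network for $AD$ with depth $O(\log k)$, $q\le n/2$ and $\|X\|_F^2=O(n)$ has size $\Omega(n\log k)$, and this order is attained (Theorem 3.4).
- If $D=I$ and $k$ is proportional to $n$, even the noiseless form of (1.2), with any decoder, requires $\Omega(n\log\log n)$ gates in a circuit of additions and subtractions (Theorem 3.5). Neither (1.3) nor a normalisation of $A$ is assumed here.

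To our knowledge, no superlinear bound in the model of Definition 1.2 was known for RIP matrices or for the unitary Fourier matrix.

The proofs view a circuit as a sparse triangular system of determinant one. Such a system has few very small singular values. A polynomial of low degree in it therefore factors $AD$ through a sparse matrix that is nearly rank deficient, and a second polynomial produces sparse vectors that violate (1.3). Combining a determinant bound with polynomial approximation is the mechanism of Lück's approximation theorem [12]. The locality of polynomials in sparse matrices is classical [10], and the aim of reducing a small circuit to sparse and low-rank parts goes back to Valiant [17].

Section 2 contains the lemmas, and Section 3 the lower bounds and their proofs.

In the rest of the paper the scalars are real or complex, except in Theorem 3.5, where they are real. We write $\|B\|$ for the operator norm, $\|B\|_F$ for the Frobenius norm and $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ for the singular values. The relation $B\preceq C$ means that $C-B$ is positive semidefinite. Logarithms are natural. A matrix is *$\kappa$-thin* if each of its rows and columns has at most $\kappa$ nonzero entries.

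A circuit with $V=d+s$ nodes can be written as $w=Jx+Nw$. Here $J$ consists of the first $d$ columns of the $V\times V$ identity, and $N$ is strictly lower triangular. Put $M=I-N$ and let $E$ select the outputs. The circuit computes $EM^{-1}J$, and $g_j$ is the $j$th column of $EM^{-1}$.

## 2. Some useful lemmas

The first lemma records a familiar consequence of the Chebyshev identities.

**Lemma 2.1.** *For each odd integer $a\ge1$ there is a real polynomial $p_a$ of degree $(a-1)/2$, with $p_a(0)=1$, such that*

$$|p_a(\sigma^2)|\le\min\Big\{1,\frac1{a\sigma}\Big\}\quad(0<\sigma\le1),\qquad p_a(\sigma^2)\ge\frac12\quad(0\le\sigma\le1/a).$$

*Proof.* Since $\sin a\phi$ is an odd polynomial of degree $a$ in $\sin\phi$, we may define

$$p_a(\sin^2\phi)=\frac{\sin a\phi}{a\sin\phi}\qquad(0<\phi\le\pi/2).$$

The first bound follows from $|\sin a\phi|\le\min\{a\sin\phi,1\}$. If $\sin\phi\le1/a$, then $a\phi\le\pi/2$, and so $\sin a\phi\ge2a\phi/\pi\ge(a\sin\phi)/2$. □

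Next we count the small singular values of a triangular system.

**Lemma 2.2.** *Let $N$ be a strictly lower triangular $V\times V$ matrix and let $M=I-N$. For $0<\lambda<1$, let $r(\lambda)$ be the number of singular values of $M$ below $\lambda$.*

(a) *If $N$ comes from a circuit of size $s$, then $r(\lambda)\le2s/\log(1/\lambda)$.*

(b) *If $\|N\|\le1$, then $r(\lambda)\le3\lambda V$.*

*Proof.* Write $\sigma_i=\sigma_i(M)$. Since $\det M=1$, we have $\prod_i\sigma_i=1$.

(a) The matrix $N$ is a sum of $s$ matrices, each with at most one nonzero row and with norm at most 2. Hence $\sum_i\sigma_i(N)\le2s$. Using $\sigma_i\le1+\sigma_i(N)$,

$$r(\lambda)\log(1/\lambda)\le\sum_{\sigma_i<1}\log(1/\sigma_i)=\sum_{\sigma_i>1}\log\sigma_i\le\sum_i\sigma_i(N)\le2s.$$

(b) Here $M+M^*\succeq0$, so $M^*M+\lambda^2I\preceq(M+\lambda I)^*(M+\lambda I)$. Taking determinants,

$$2^{r(\lambda)}\le\prod_i\Big(1+\frac{\lambda^2}{\sigma_i^2}\Big)=\det(M^*M+\lambda^2I)\le(1+\lambda)^{2V}.$$

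Thus $r(\lambda)\le2\lambda V/\log2\le3\lambda V$. □

We shall use the following observation twice. If $Y$ is $\kappa$-thin with $\kappa\ge2$, then a polynomial of degree $j$ in $YY^*$ or $Y^*Y$ is $\kappa^{2j+1}$-thin, because $1+\kappa^2+\dots+\kappa^{2j}\le\kappa^{2j+1}$.

The next lemma limits the ways in which $AD$ can factor through a sparse matrix. Tightness of $D$ makes the estimate independent of its coherence and redundancy.

**Lemma 2.3.** *Let $D$ be an $n\times d$ tight frame, let $A$ satisfy (1.3) and let $\ell$ be an odd positive integer. Suppose that $AD=YS$, where $S$ is $\kappa$-thin with $\kappa\ge2$, $\|S\|\le1$, and at most $3n/4$ singular values of $S$ exceed $1/\ell$. If $k\ge\kappa^\ell$, then*

$$\beta n\le16\sum_i\min\Big\{\|A\|^2,\frac{\sigma_i(Y)^2}{\ell^2}\Big\}.$$

*Proof.* Put $T=p_\ell(S^*S)$. Its columns are $k$-sparse. By Lemma 2.1,

$$\|T\|\le1,\qquad\|ST\|\le1/\ell,\qquad T^2\succeq\tfrac14(I-P),$$

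where $P$ is an orthogonal projection of rank at most $3n/4$. Since $D^*D$ is an orthogonal projection of rank $n$,

$$\|DT\|_F^2=\operatorname{tr}(D^*DT^2)\ge\tfrac14\big(n-\operatorname{tr}(D^*DP)\big)\ge\frac n{16}.$$

Applying (1.3) to each column of $T$ gives $\|ADT\|_F^2\ge\beta n/16$. On the other hand, $\sigma_i(ADT)\le\|A\|$ and $\sigma_i(ADT)=\sigma_i(YST)\le\sigma_i(Y)/\ell$. Summing the squares proves the lemma. □

The last lemma constructs such a factorisation. All our lower bounds come from it.

**Lemma 2.4.** *Let $D$ be an $n\times d$ tight frame and let $A$ satisfy (1.3). Let $M$ and $r(\lambda)$ be as in Lemma 2.2, with $V\ge d$, and let $J$ consist of the first $d$ columns of the $V\times V$ identity. Let $M_0$ be obtained from $M$ by deleting the columns in a set $Z$, and let $G$ be a matrix with*

$$GJ=AD,\qquad GM_0=0.$$

*Suppose that $\rho\ge2$, $0<\lambda<1$ and $\theta>0$ satisfy the following conditions:*

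(i) *$M_0$ is $\rho$-thin and $\|M_0\|\le\rho$;*

(ii) *$|Z|+r(\lambda)\le3n/4$;*

(iii) *$\|J^*u\|_2^2\le\theta^2\big(\|u\|_2^2+\lambda^{-2}\|M_0^*u\|_2^2\big)$ for all $u$.*

*If $\ell\ge3$ is odd and $\log k\ge9\rho^2\lambda^{-1}\ell\log\ell$, then*

$$\beta n\le16\sum_i\min\Big\{\|A\|^2,\frac{4\theta^2\sigma_i(G)^2}{\ell^2}\Big\}. \tag{2.1}$$

*Proof.* Put $W=M_0M_0^*$. It differs from $MM^*$ by a matrix of rank at most $|Z|$. By (ii) and the min–max principle, at most $3n/4$ eigenvalues of $W$ are below $\lambda^2$.

Let $a$ be the least odd integer with $a\ge2\rho/\lambda$, and let $h=\lceil\log_2\ell\rceil$. Then $a\le3\rho/\lambda$ and $h\le3\log\ell$. Define

$$\Pi=\big(p_a(W/\rho^2)\big)^h,\qquad S=\frac{\Pi J}{2\theta}.$$

Since $GW=0$ and $p_a(0)=1$, we have $G\Pi=G$. This gives the exact factorisation

$$AD=(2\theta G)S.$$

Condition (iii) says that $JJ^*\preceq\theta^2(I+\lambda^{-2}W)$. Hence

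$$SS^*\preceq\tfrac14\Pi(I+\lambda^{-2}W)\Pi.$$

On an eigenvector of $W$ with eigenvalue $\sigma^2$, where $0\le\sigma\le\rho$, the right side acts as multiplication by

$$\tfrac14\Big(1+\frac{\sigma^2}{\lambda^2}\Big)p_a(\sigma^2/\rho^2)^{2h}.$$

For $\sigma<\lambda$ this number is at most 1. For $\sigma\ge\lambda$, Lemma 2.1 bounds it by

$$\Big(\frac\sigma\lambda\Big)^2\Big(\frac\lambda{2\sigma}\Big)^{2h}\le4^{-h}\le\ell^{-2}.$$

Thus $\|S\|\le1$, and at most $3n/4$ singular values of $S$ exceed $1/\ell$.

Finally, $\Pi$ is a polynomial of degree $h(a-1)/2$ in $W$. So $S$ is $\kappa$-thin with $\kappa=\rho^{ah}$, and

$$\log\kappa^\ell=ah\ell\log\rho\le9\rho^2\lambda^{-1}\ell\log\ell\le\log k.$$

Lemma 2.3 with $Y=2\theta G$ now gives (2.1). □

## 3. Main results

We begin with circuits of arbitrary depth.

**Theorem 3.1.** *Let $D$ be any $n\times d$ tight frame and let $A$ be an $m\times n$ matrix, $m\le n/2$, satisfying (1.3). If a circuit of size $s$ computes $AD$, then*

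$$s\ge\frac{\beta n}{250\|A\|^2}\log(\beta\log k). \tag{3.1}$$

*If the circuit has noise gain $K$ and $K_0=\max\{2,K/\sqrt\beta\}$, then also*

$$s\ge\frac n{64}\log\frac{\log k}{K_0\log K_0}. \tag{3.2}$$

*Proof.* By (1.3), no column of $AD$ vanishes. Every input is therefore an output or an argument of a gate, so $d\le2s+m$. Since $m\le n/2\le d/2$,

$$n\le d\le4s. \tag{3.3}$$

Put $\tau=s/n\ge1/4$ and $G=EM^{-1}$. Then $GJ=AD$, and $GM$ vanishes outside the output columns.

Let $Z$ consist of the outputs and of the nodes that occur more than $16\tau$ times as an argument. There are $2s$ occurrences in all, so $|Z|\le n/2+n/8$. Clearly $GM_0=0$.

In each column of $M_0$, both the number of nonzero entries and the sum of their moduli are at most $1+16\tau\le20\tau$. In each row both are at most 3. By the Schur test, condition (i) of Lemma 2.4 holds with $\rho=20\tau$. For $\lambda=e^{-16\tau}$, Lemma 2.2(a) gives $r(\lambda)\le n/8$, so (ii) holds. Condition (iii) holds with $\theta=1$.

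Since $60\tau\le e^{11\tau}$ for $\tau\ge1/4$, we have $9\rho^2/\lambda\le e^{38\tau}$. Consequently, for every odd $\ell\ge3$,

$$16\sum_i\min\Big\{\|A\|^2,\frac{4\sigma_i(G)^2}{\ell^2}\Big\}<\beta n\quad\Longrightarrow\quad\log k<e^{38\tau}\ell\log\ell. \tag{3.4}$$

We first prove (3.1). Since $\|E\|\le1$, Lemma 2.2(a) shows that

$$\text{for every }y>0,\text{ at most }3s/y\text{ singular values of }G\text{ exceed }e^y. \tag{3.5}$$

Put $\nu=\beta n/\|A\|^2$ and $\omega=s/\nu$. By (1.3),

$$\beta n=\beta\|D\|_F^2\le\|AD\|_F^2\le m\|A\|^2.$$

Hence $\nu\le n/2$ and $\omega\ge2\tau\ge1/2$. By (3.5), at most $\nu/32$ singular values of $G$ exceed $e^{96\omega}$. As $G$ has at most $n/2$ rows, the left side of the first inequality in (3.4) is at most

$$\frac{\beta n}2+\frac{32ne^{192\omega}}{\ell^2}.$$

Put $u=e^{96\omega}/\sqrt\beta$ and choose an odd $\ell$ with $8u<\ell\le10u$. The last expression is then less than $\beta n$. By (3.4),

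$$\log k<e^{19\omega}\ell^2\le\frac{100e^{211\omega}}\beta\le\frac{e^{221\omega}}\beta,$$

and (3.1) follows.

For (3.2), note that $\|G\|_F^2=(d+s)K^2\le5sK^2$ by (3.3). The left side of the first inequality in (3.4) is therefore at most $320\beta n\tau K_0^2/\ell^2$. Put $u=\sqrt\tau K_0\ge1$ and choose an odd $\ell$ with $18u<\ell\le20u$, so that (3.4) applies again. For $\tau\ge1/4$ and $K_0\ge2$,

$$\ell\le e^{10\tau}K_0,\qquad\log\ell\le10\tau+\log K_0\le e^{15\tau}\log K_0.$$

Thus $\log k<e^{63\tau}K_0\log K_0$, which gives (3.2). □

The theorem applies directly to the recovery condition of [8, 18].

**Corollary 3.2.** *Fix $t>1$ and $0<\alpha<1$. Let $D$ be an $n\times d$ tight frame and let $A$ be an $m\times n$ matrix with $m\le n/2$ and $\delta_{tk}<\sqrt{(t-1)/t}$, where $k\ge3$. Consider a circuit of size $s$ and noise gain $K$ that computes $AD$. If $k\ge\alpha d$, or if $K\le(\log k)^{1-\alpha}$, then*

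$$s\ge c\,n\log\log k,$$

*where $c>0$ depends only on $t$ and $\alpha$.*

*Proof.* Since $\sqrt{1-1/t}\le1-1/(2t)$, condition (1.3) holds with $\beta=1/(2t)$. Split a vector of length $d$ into $\lceil d/k\rceil$ disjoint $k$-sparse pieces and apply the upper $D$-RIP bound to each. This gives $\|A\|^2=\|AD\|^2\le2\lceil d/k\rceil$. For large $k$, the two cases now follow from (3.1) and (3.2), respectively. For bounded $k$, they follow from (3.3). □

The next corollary needs no assumption on the noise gain.

**Corollary 3.3.** *There are absolute constants $c,\mu_0>0$ such that, for $0<\mu\le\mu_0$, every circuit for either of the following matrices has size at least $cn\log\log(1/\mu)$:*

(a) *an $n\times d$ tight frame $D$ with $d\ge2n$ and columns of equal norm, whose distinct normalised columns have inner products of modulus at most $\mu$;*

(b) *a matrix $\tilde F$ with $\|\tilde F-F\|\le1/4$, where $F$ is an $n\times n$ unitary matrix with entries of modulus at most $\mu$.*

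*In particular, circuits for the unitary Fourier and Walsh–Hadamard matrices have size $\Omega(n\log\log n)$.*

*Proof.* Let $s$ be the size of the circuit and put $k=\lfloor1/(2\mu)\rfloor$. Suppose that a matrix has unit columns whose pairwise inner products have modulus at most $\mu$. By Gershgorin's theorem, it satisfies (1.3) for the identity frame with $\beta=1/2$.

(a) The matrix $\Phi=\sqrt{d/n}\,D$ has unit columns and $\|\Phi\|^2=d/n$. One gate can multiply by any factor in $[0,2]$, so at most $d$ further gates turn the circuit into one for $\Phi$. Also $d\le4s$, as in (3.3). Applying (3.1) to $\Phi$ and the $d\times d$ identity frame gives

$$5s\ge\frac n{500}\log\Big(\frac12\log k\Big).$$

(b) The $n\times2n$ matrix $A=[I,\tilde F]$ has a circuit of size $s+n$, and $\|A\|^2\le3$. For $k$-sparse $v$, comparison with $[I,F]$ gives $\|Av\|_2\ge(2^{-1/2}-1/4)\|v\|_2$. So (1.3) holds for the identity frame with $\beta=1/5$, and (3.1) gives

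$$s+n\ge\frac n{1875}\log\Big(\frac15\log k\Big).$$

Both assertions follow when $\mu_0$ is small enough. For the last statement, take $\mu=n^{-1/2}$. □

For rotation networks of logarithmic depth, Lemma 2.2(b) leads to the optimal order.

**Theorem 3.4.** *Let $D$ be any $n\times d$ tight frame, let $A$ satisfy (1.3) and let $H\ge1$. Suppose that $AD$ is computed by a rotation network of size $s$ with*

$$\Delta\le H\log k,\qquad q\le n/2,\qquad\|X\|_F^2\le Hn.$$

*Then $s\ge c\,n\log k$, where $c>0$ depends only on $\beta$ and $H$.*

*Proof.* As in (3.3), $n\le d\le4s$. Put $R=\lceil s/n\rceil$, so that $R\le5s/n$. It suffices to bound $y=(\log k)/R$ in terms of $\beta$ and $H$, and we may assume that $y\ge1$. A retained auxiliary register that no gate touches can be discarded, together with its column of $X$.

Introduce one node for each input and one for each value written by a gate. To the last node of each retained register, append a chain of $R$ nodes, each copying its predecessor. The ends of these chains are the outputs. Let $Z$ be the set of outputs and define $N,M,J,E$ as for circuits. The number of nodes is

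$$V=d+2s+qR\le13nR/2.$$

Each node is read by at most one gate or one copy. Up to permutations and zero rows and columns, $N$ is therefore block diagonal, with blocks of norm at most 1 and of size at most $2\times2$. Its input rows and output columns vanish. Hence

$$NN^*+JJ^*\preceq I, \tag{3.6}$$

and condition (i) of Lemma 2.4 holds with $\rho=3$. For $\lambda=1/(80R)$, Lemma 2.2(b) gives $r(\lambda)\le n/4$, so (ii) holds.

We verify (iii) with $\theta^2=3/R$. Given $u$, let $u'$ be $u$ with its output entries replaced by zero. Let $z$ be $M_0^*u$, extended by zero to the outputs. Then $N^*u=u'-z$, and (3.6) gives

$$\|J^*u\|_2^2\le\|u\|_2^2-\|u'-z\|_2^2\le\|Eu\|_2^2+2\|u\|_2\|z\|_2.$$

Along a chain $j_1,\dots,j_R$, we have $z_{j_i}=u_{j_i}-u_{j_{i+1}}$ for $i<R$. Thus $|u_{j_R}|\le|u_{j_i}|+\sum_{l<R}|z_{j_l}|$ for every $i$. Squaring, averaging over $i$ and summing over the chains, we obtain

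$$\|Eu\|_2^2\le\frac2R\|u\|_2^2+2R\|z\|_2^2.$$

Since $2\|u\|_2\|z\|_2\le\|u\|_2^2/R+R\|z\|_2^2$, it follows that

$$\|J^*u\|_2^2\le\frac3R\big(\|u\|_2^2+R^2\|z\|_2^2\big).$$

This implies (iii), because $R\le1/\lambda$.

Now take $G=XEM^{-1}$, so that $GJ=AD$ and $GM_0=0$. Consider the nodes written in one layer. The corresponding columns of $G$ are distinct columns of $XU$, where $U$ applies the later layers and selects the retained registers. Since $\|U\|\le1$, their squared norms sum to at most $\|X\|_F^2$. The same holds for the inputs and for each of the $R$ levels of copies. Therefore

$$\|G\|_F^2\le(\Delta+1+R)Hn\le3H^2yRn.$$

The right side of (2.1) is thus at most $576H^2yn/\ell^2$. Choose an odd $\ell$ with

$$24H\sqrt{y/\beta}<\ell\le26H\sqrt{y/\beta}.$$

Then (2.1) fails, and Lemma 2.4 forces $\log k<6480R\,\ell\log\ell$. Since $\log\ell\le\sqrt\ell$,

$$y<6480\big(26H/\sqrt\beta\big)^{3/2}y^{3/4}.$$

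This bounds $y$ as required. □

Our last theorem assumes only a property of the kernel. Suppose that $D=I$ and that some decoder achieves (1.2) for all $f$ when $\epsilon=0$. For $h\in\ker A$, the signals $h$ and $-h$ give the same data, so $\|h\|_2\le C_2\|h\|_1/\sqrt k$. When $k$ is proportional to $n$ and $C_2$ is bounded, this is the hypothesis below.

**Theorem 3.5.** *Fix $0<\alpha\le1$. Let $A$ be an $m\times n$ matrix, $m\le n/2$, such that*

$$\|h\|_1\ge\alpha\sqrt n\,\|h\|_2\quad\text{for all }h\in\ker A.$$

*Suppose that $A$ is computed by a circuit of size $s$ with coefficients in $\{0,1,-1\}$. Then $s\ge cn\log\log n$ for $n\ge n_0$, where $c>0$ and $n_0$ depend only on $\alpha$. In particular, every integer matrix with these dimensions and this kernel property has $\sum_{i,j}|A_{ij}|\ge cn\log\log n$ for $n\geq n_0$.*

*Proof.* Let $Q$ have orthonormal rows spanning the row space of $A$, and put $k=\lfloor\alpha^2n/4\rfloor$. For $k$-sparse $v$, the vector $h=v-Q^*Qv$ lies in $\ker A$. Hence

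$$\alpha\sqrt n\big(\|v\|_2-\|Qv\|_2\big)\le\|h\|_1\le\frac{\alpha\sqrt n}2\|v\|_2+\sqrt n\,\|Qv\|_2.$$

So $Q$ satisfies (1.3) for the identity frame with $\beta=\alpha^2/16$. In particular, no column of $A$ vanishes, and $n\le4s$ as in (3.3).

Let $M'$ be $M$ with its output columns deleted, and put $L=[J,M']$. This is an integer matrix with

$$\|L\|_F^2\le2n+5s\le13s.$$

The product of the squares of its nonzero singular values is, up to sign, a nonzero coefficient of the characteristic polynomial of $L^*L$. It is therefore at least 1. Since $\log\sigma\le\sigma^2/(2e)$,

$$\sum_{0<\sigma_i(L)<1}\log\frac1{\sigma_i(L)}\le\sum_{\sigma_i(L)>1}\log\sigma_i(L)\le\frac{13s}{2e}\le3s. \tag{3.7}$$

We have $EM^{-1}L=[A,0]$, so the rows of $[Q,0]$ lie in the row space of $L$. Define $G=[Q,0]L^+$, where $L^+$ is the Moore–Penrose inverse. Then $GJ=Q$ and $GM'=0$. Moreover, $\sigma_i(G)\le\sigma_i(L^+)$, so (3.7) shows that $G$ satisfies (3.5).

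The proof of (3.1) used only these properties of $G$, the fact that it has at most $n/2$ rows, and (3.3). It therefore applies with $Q$ in place of $A$ and with $D=I$. Since $\|Q\|=1$, it gives

$$s\ge\frac{\beta n}{250}\log(\beta\log k).$$

This proves the first assertion. For the second, delete the zero rows of an integer matrix $A$. What remains can be computed with at most $\sum_{i,j}|A_{ij}|$ gates of the stated kind. □

**Remark 3.6.**

(a) The order in Theorem 3.4 is attained. Let $b$ be the least power of 2 with $b\ge4k^2$, suppose that $2b$ divides $n$, and let $F_b$ be the unitary Walsh–Hadamard matrix of order $b$. The block diagonal $(n/2)\times n$ matrix with blocks $[I,F_b]$ has $\delta_k\le1/2$ for $D=I$. It has a rotation network of depth $O(\log k)$ and size $O(n\log k)$, with $X=\sqrt2I$. Subsampled Walsh–Hadamard matrices attain the same order with $O(k\log^4n)$ rows [15], when this number is at most $n/2$ and $k$ is at least a fixed power of $n$.

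(b) For a rotation network without auxiliary registers, $\|X\|_F^2=\|AD\|_F^2\le(1+\delta_k)n$. The hypothesis on $X$ in Theorem 3.4 then follows from the $D$-RIP.

(c) For $D=I$, condition (1.3) is necessary for (1.2), whatever the decoder. If $v$ is $k$-sparse, both $v$ and $-v$ are consistent with $y=0$ at noise level $\|Av\|_2$, so $\|v\|_2\le C_1\|Av\|_2$. Our bounds also apply, under their stated hypotheses, to random Johnson–Lindenstrauss transforms with failure probability $e^{-\Omega(m)}$. These satisfy the RIP of order proportional to $m/\log(en/m)$ with high probability [6].

(d) Guruswami, Manohar and Mosheiff [11] showed that kernels of random sparse biregular sign matrices have large distortion. Theorem 3.5 shows, with a much weaker rate, that no choice of $O(n)$ bounded integer entries in at most $n/2$ rows gives bounded distortion. Together with [7], it separates two guarantees when $k$ is a small fixed multiple of $n$. Measurements for exact recovery can be made with $O(n)$ additions, while measurements for (1.2) cannot.

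(e) Bounded noise gain holds for the usual algorithms. Row-by-row evaluation of a matrix with unit columns has $K=1$. The subsampled fast Walsh–Hadamard transform has $K\le1$ if its inputs are scaled first. Removing the hypothesis for small $m$ would have a strong consequence. Take a circuit of depth $O(\log n)$ with coefficients bounded by $\Lambda=n^{O(1)}$, and divide each value at depth $j$ by $\Lambda^j$. The coefficients are then at most 1, and $O(m\log^2n)$ further gates restore the outputs. So for $m\le n/\log^2n$, a superlinear bound without any hypothesis on $K$ would extend to logarithmic-depth circuits with polynomially large coefficients.

(f) We do not know whether $\log\log k$ in Theorem 3.1 can be improved, or whether the depth restriction in Theorem 3.4 can be removed. Nothing is claimed here for circuits with unbounded coefficients.
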